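# Eigenvalue Density of the Real Doubly Correlated Wishart Model: A Sharp Lower Bound on the Number of Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complex data, the eigenvalue density of the doubly correlated Wishart model is elementary. For real data, Waltner, Wirtz and Guhr found a fourfold integral containing Bessel functions, which amounts to five integrations of an elementary function. We prove that five is optimal for all matrix dimensions $p,n\ge 6$ and almost all pairs of empirical spectra. For such spectra the density cannot be assembled from finitely many convergent integrals of dimension at most four with integrands $g\,e^f$, where $f$ and $g$ are algebraic. This remains true if the integrals may be multiplied, differentiated, integrated indefinitely and inserted into elementary or Bessel functions.

## 1 Introduction

Wishart matrices [1] are the standard null model for sample correlations, and their eigenvalue density is usually the first quantity compared with data. At finite matrix size, the complexity of this density depends strongly on whether the data are complex or real. In the complex case there are closed formulae, even when both the time series and the position series are correlated [2,3]. In the real case with correlations on one side only, supersymmetry yields a twofold integral [4].

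For real data correlated on both sides, Waltner, Wirtz and Guhr [3] reduced the $pn$ integrals of the definition to four, with Bessel functions remaining in the integrand. They reduced the number further for twofold degenerate spectra and asked for a more tractable expression in the nondegenerate case. One might hope to carry out another integration, or to split the result into products of simpler integrals. We show that both are impossible for $p,n\ge6$ and almost all spectra, within a wide class of formulae. We know of no earlier lower bound of this kind for the model.

The proof counts logarithms. The differential equations of a $d$-fold integral admit at most the $d$th power of a logarithm at a singular point. The system behind the density admits a fifth power: two factors come from each spectrum and one from the Bessel function. A product of five single integrals could do the same. We exclude such products by finding an element of rank one in the Lie algebra of the differential Galois group.

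Several ideas are borrowed. The bound on logarithms is classical for algebraic integrands [5]. Excluding products through the adjoint representation follows an argument of Deligne in Hodge theory [6]. Galois obstructions to expressing one special function through others appear in Refs. [7,8], and the use of exponential tori to find elements of Galois groups follows Ref. [9].

Section 2 defines the admissible formulae and states the result. Section 3 proves the upper bound. In Sec. 4 we analyze the associated differential system, and in Sec. 5 we deduce the lower bound.

## 2 Model and Admissible Formulae

Let $W$ be a real $p\times n$ matrix with distribution proportional to $\exp(-\frac12\operatorname{tr}D^{-1}W^TC^{-1}W)$. By orthogonal invariance we may replace $C$ and $D$ by their positive eigenvalues $\Lambda_i$ and $\Gamma_j$. The entries $W_{ij}$ are then independent, with variances $\Lambda_i\Gamma_j$. We study the density of the eigenvalues $\lambda_i$ of $WW^T$,

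$$S(x)=\frac1p\Big\langle\sum_{i=1}^p\delta(x-\lambda_i)\Big\rangle,\qquad x>0,$$

and use the parameters $a_i=1/\Lambda_i$ and $b_j=1/(2\Gamma_j)$.

By a *$d$-fold integral* we mean a function on an interval of the form

$$F(x)=\int_{(x,\zeta)\in\Sigma}g(x,\zeta)\,e^{f(x,\zeta)}\,d\zeta_1\cdots d\zeta_d. \tag{1}$$

Here $\Sigma\subset\mathbb R^{1+d}$ and the real and imaginary parts of $f$ and $g$ are semialgebraic, $\operatorname{Re}f$ is bounded above, and $ge^f$ is integrable over $\Sigma$. These are exponential periods [10] depending on a parameter. Complex contours are included by parametrization.

Let $\mathcal F_d$ be the class of functions obtained, on some interval, from $x$, complex constants and $d$-fold integrals by finitely many of the following operations:

- arithmetic operations and differentiation;
- solving an algebraic equation whose coefficients have already been obtained;
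- solving a homogeneous linear differential equation of order at most two whose coefficients have already been obtained.

The last operation includes indefinite integration. It also includes taking exponentials, logarithms, Bessel functions and Gauss hypergeometric functions of earlier expressions. The spectra are held fixed, so a formula may depend on them in an arbitrary way.

**Theorem.** *Let $p,n\ge6$. For all positive spectra, $S$ belongs to $\mathcal F_5$. For Lebesgue almost all $(\Lambda,\Gamma)$, there is no interval on which $S$ belongs to $\mathcal F_4$.*

Rescaling either spectrum only rescales $x$. The lower bound therefore also holds for almost all spectra with $\operatorname{tr}C=p$ and $\operatorname{tr}D=n$.

## 3 Fivefold Integral for the Density

We need an absolutely convergent version of the representation in Ref. [3], and derive it with commuting variables. For $z>0$ let

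$$Z(z,w)=\Big\langle\frac{\det(1+wWW^T)}{\det(1+zWW^T)}\Big\rangle .$$

Let $A_i,B_j\in\mathbb R^2$ be independent standard Gaussian vectors and $X_{ij}=A_i\cdot B_j$. The inverse determinant is the average of $\exp(i\sqrt z\sum W_{ij}X_{ij})$ over these vectors. In the $W$ average, this exponential shifts $W_{ij}$ by $i\sqrt z\Lambda_i\Gamma_jX_{ij}$, a matrix of rank at most two.

We expand the numerator in squared minors. Distinct minors of $W$ are orthogonal, and an $m\times m$ minor with rows $I$ and columns $J$ has mean square $m!\,\Lambda_I\Gamma_J$, where $\Lambda_I=\prod_{i\in I}\Lambda_i$. Hence

$$Z=\sum_{k=0}^2\sum_{|I|=|J|=k}(-zw)^k\Lambda_I^2\Gamma_J^2\,Z_{IJ}\sum_{m\ge0}m!\,w^mE_m(\Lambda^{\hat I})E_m(\Gamma^{\hat J}),$$

$$Z_{IJ}=\Big\langle(\det X_{IJ})^2\exp\Big(-\frac z2\sum_i\Lambda_iA_i^T\tau A_i\Big)\Big\rangle,\qquad \tau=\sum_j\Gamma_jB_jB_j^T .$$

Here $E_m$ is the elementary symmetric function, and a hat marks omitted indices.

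Put $z=-1/x$ and $\rho=\tau/x$. We integrate over the $A_i$ and express the weighted distribution of $\tau$ by Fourier inversion. With $\sigma=i\omega$ and $\omega$ real symmetric, this gives

$$Z_{IJ}=\frac{2}{(2\pi)^3}\int_{\tau>0}d[\tau]\int d[\omega]\;e^{-\operatorname{tr}\tau\sigma}\,T_{IJ}\prod_i\det P_i^{1/2}\prod_j\det Q_j^{1/2},$$

where $P_i=(1-\rho/a_i)^{-1}$ and $Q_j=(1-\sigma/b_j)^{-1}$. The factors $T_{IJ}$ are the Gaussian moments

$$T_{\emptyset\emptyset}=1,\qquad T_{ij}=\operatorname{tr}P_iQ_j,\qquad T_{\{i,k\}\{j,l\}}=(P_i|P_k)(Q_j|Q_l),$$

with $(P|P')=\operatorname{tr}P\operatorname{tr}P'-\operatorname{tr}PP'$.

Let $r_1,r_2$ and $s_1,s_2$ be the eigenvalues of $\rho$ and $\sigma$. Let $u$ be the squared cosine of the angle between their first eigenvectors. Define

$$y=\operatorname{tr}\rho\sigma=u(r_1s_1+r_2s_2)+(1-u)(r_1s_2+r_2s_1),$$

$$\Omega=\frac{(r_2-r_1)(s_2-s_1)\,dr_1dr_2\,ds_1ds_2\,du}{\sqrt{u(1-u)}\,\prod_{\mu=1}^2\prod_i\sqrt{1-r_\mu/a_i}\,\prod_j\sqrt{1-s_\mu/b_j}},$$

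with principal square roots. In these variables $Z_{IJ}=\frac{ix^3}{4\pi^2}\int T_{IJ}e^{-xy}\Omega$, where each pair of eigenvalues is ordered along its path.

Such a path may be deformed, because a holomorphic two-form vanishes on the diagonal, which bounds the ordered region. For $p,n\ge5$ the integrals converge absolutely and arcs at infinity do not contribute, as long as $\operatorname{Re}\operatorname{tr}\tau\sigma\ge0$.

Let $\mathcal R_\pm$ be the ray from $0$ to $e^{\pm i\pi/8}\infty$. We bend the $s$ path to the path $\mathcal C$ that enters along $\mathcal R_-$ and leaves along $\mathcal R_+$. We then rotate the eigenvalues of $\tau$ to $\mathcal R_\pm$ and continue from negative $x$ to $x\mp i0$ with $x>0$. At $w=z$ we have $w\partial_wZ=\langle\sum\lambda_i/(\lambda_i-x)\rangle$, whose jump across the positive axis is $2\pi i\,p\,xS(x)$. Thus

$$S(x)=\frac{x^2}{8\pi^3p}\Big(\iint_{\mathcal R_-}-\iint_{\mathcal R_+}\Big)\iint_{\mathcal C}\int_0^1R_S\,e^{-xy}\,\Omega, \tag{2}$$

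$$R_S=\sum_{k=0}^2\sum_{|I|=|J|=k}\Lambda_I^2\Gamma_J^2\,T_{IJ}\sum_{m\ge0}\frac{(-1)^{m+k}(m+k)\,m!}{x^{m+2k}}E_m(\Lambda^{\hat I})E_m(\Gamma^{\hat J}). \tag{3}$$

On these paths $R_S$ is bounded and $|\arg y|\le\pi/4$. This proves $S\in\mathcal F_5$. It also shows that $S$ is analytic in $x$, $a$ and $b$.

## 4 Differential System of the Integral

We introduce $e_1=r_1+r_2$, $e_2=r_1r_2$, $e_1'=s_1+s_2$, $e_2'=s_1s_2$ and

$$\ell_i=a_i^2-a_ie_1+e_2,\qquad \ell'_j=b_j^2-b_je_1'+e_2',$$

$$\Delta=u(1-u)(r_2-r_1)^2(s_2-s_1)^2=-y^2+e_1e_1'y-e_1^2e_2'-e_1'^2e_2+4e_2e_2'.$$

Let $\Theta=\Delta\prod_i\ell_i\prod_j\ell_j'$. Up to a factor rational in $a$ and $b$, the form $\Omega$ equals $\Theta^{-1/2}de_1de_2de_1'de_2'dy$.

An *amplitude* is a polynomial in $e_1,e_2,e_1',e_2',y,1/\Theta$ with coefficients rational in $x,a,b$. The function $R_S$ is an amplitude. Let $\mathcal H$ be the space of forms $Re^{-xy}\Omega$, with $R$ an amplitude, modulo exact forms of the same type. It has finite dimension [11] and carries commuting derivations $\partial_x,\partial_{a_i},\partial_{b_j}$. A *solution* of $\mathcal H$ is a linear map from $\mathcal H$ to functions that commutes with the derivations under consideration. Integration over a cycle is an example.

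In the variable $x$, the system $\mathcal H$ is the Fourier–Laplace transform of a regular holonomic system in $y$, namely the Gauss–Manin system of $\Theta^{-1/2}$. The formal solutions at infinity of such a transform are sums of terms $e^{-x\eta}x^\lambda\log^jx$ times power series in $1/x$ [12]. We call the numbers $\eta$ *exponents*. The numbers

$$\eta=a_ib_j+a_kb_l,\qquad i\ne k,\quad j\ne l,$$

are called *pair exponents*.

We determine the possible exponents in Sec. 4.1. In Secs. 4.2 and 4.3 we show that the density involves all pair exponents, and in Sec. 4.4 we turn to the Galois group.

### 4.1 Exponents

Treat $a,b$ as indeterminates and let $\mathbb K$ be the algebraic closure of $\mathbb Q(a,b)$. Over $\mathbb K((1/x))$, the system splits into summands $\mathcal H_\eta$. Each has a basis on which $x\partial_x+x\eta$ acts by an $x$-independent matrix with no two eigenvalues differing by a nonzero integer.

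Comparing powers of $x$ in $[\partial_x,\partial_{a_i}]=0$ shows that $\partial_{a_i}$ preserves $\mathcal H_\eta$, and that $\partial_{a_i}+x\,\partial_{a_i}\eta$ also acts on this basis by an $x$-independent matrix. Let $\deg v$ be the highest power of $x$ in the coordinates of $v$. Then

$$\deg(\partial_x+\eta)v\le\deg v-1,\qquad \deg(\partial_{a_i}+x\,\partial_{a_i}\eta)v\le\deg v, \tag{4}$$

and likewise for $b_j$. In particular, $\partial_{a_i}$ raises the degree by exactly one if $\eta$ depends on $a_i$.

Fix a half-integer $\kappa$ so large that the expressions $R\,\Theta^{-\kappa}e^{-xy}$ with $R\in\mathcal P=\mathbb K[e_1,e_2,e_1',e_2',y]$ span $\mathcal H$. Write $[R]$ for their components in a nonzero summand $\mathcal H_\eta$. We have

$$\partial_x[R]=-[yR],\qquad \partial_{a_i}[\ell_iR]=[(1-\kappa)(2a_i-e_1)R+\ell_i\,\partial_{a_i}R]. \tag{5}$$

For a monomial $R$, rescaling $\rho$ shows that $[R]$ is an eigenvector of $\sum a_i\partial_{a_i}-x\partial_x$. By Eq. (4), $\eta$ is homogeneous of degree one in $a$, and similarly in $b$. If it depends on at most one $a_i$ and at most one $b_j$, it is therefore $c\,a_ib_j$ with an algebraic number $c$.

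Suppose that $\eta$ depends on $a_i$ and $a_k$. For monomials $R$, Eq. (5) bounds the degrees of $[\ell_iR]$ and $[\ell_kR]$ by $\max(\deg[R],\deg[e_1R])-1$. Both $e_1-a_i-a_k$ and $e_2-a_ia_k$ are linear combinations of $\ell_i$ and $\ell_k$. It follows first that $\deg[e_1R]\le\deg[R]$, and then that

$$\deg[(e_1-a_i-a_k)R]\le\deg[R]-1,\qquad \deg[(e_2-a_ia_k)R]\le\deg[R]-1. \tag{6}$$

Dependence on a third $a_m$ would give Eq. (6) for two different values of $a_i+a_k$ and force all $[R]$ to vanish. So $\eta$ depends on at most two of the $a_i$, and likewise on at most two of the $b_j$.

Shifting $s_1,s_2$ and all $b_j$ by the same amount leaves $\Theta$ invariant. For monomials this gives

$$\sum_j\partial_{b_j}[R]=[(2\partial_{e_1'}+e_1'\partial_{e_2'}+e_1\partial_y)R]-x[e_1R].$$

Among the monomials of total degree below a large bound, choose one that maximizes $\deg[R]$. The leading terms then yield $\sum_j\partial_{b_j}\eta=a_i+a_k$. If $\eta$ depends on only one $b_j$, homogeneity gives $\eta=(a_i+a_k)b_j$. The same argument applies with $a$ and $b$ exchanged.

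It remains to treat dependence on $a_i,a_k,b_j,b_l$. Let $\mathfrak m\subset\mathcal P$ be the maximal ideal generated by $\ell_i,\ell_k,\ell_j',\ell_l'$ and $y-\eta$. Equations (4)–(6) give $\deg[R]\le\deg[1]$ for all $R\in\mathcal P$. Since $\ell_i\partial_{a_i}$ preserves $\mathfrak m^N$, induction with Eq. (5) gives

$$\deg[R]\le\deg[1]-N\qquad\text{for }R\in\mathfrak m^N. \tag{7}$$

If a polynomial vector field $\xi$ is tangent to $\Theta=0$, integration by parts shows that $[(\xi y)R]\in x^{-1}[\mathcal P]$. Taking $\xi=\Delta\partial_y$ and using Eq. (7), we find $\Delta\in\mathfrak m$. This says that $\eta$ is a pair exponent.

At the point defined by $\mathfrak m$, the functions $\ell_i,\ell_k,\ell_j',\ell_l',\Delta$ are local coordinates $t_1,\dots,t_5$, and every $\partial y/\partial t_\mu$ is nonzero. Multiply the fields $t_\mu\partial/\partial t_\mu$ by the Jacobian of these coordinates and by the remaining factors of $\Theta$. This gives polynomial tangent fields $\xi_\mu$ for which the $\xi_\mu y$ generate $\mathfrak m$ modulo every $\mathfrak m^N$.

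The $\mathbb K[[1/x]]$-span $\mathcal L$ of $[\mathcal P]$ has bounded degrees, so it is free of rank $\dim\mathcal H_\eta$. By Eq. (7), $[\mathfrak m^N]\subset x^{-1}\mathcal L$ for large $N$. Hence $[\mathfrak m]\subset x^{-1}\mathcal L$, and $[1]$ spans $\mathcal L/x^{-1}\mathcal L$. We have shown:

**(A)** *Every exponent is an algebraic multiple of one monomial $a_ib_j$ or a sum of two distinct such monomials. Pair exponents have multiplicity at most one.*

### 4.2 Corner Expansions

From now on $0<a_1<\dots<a_p$ and $0<b_1<\dots<b_n$. A *corner* is a point $r_1=a_i$, $r_2=a_k$, $s_1=b_j$, $s_2=b_l$, $u\in\{0,1\}$ with $i<k$ and $j<l$. The values of $y$ at the corners are exactly the pair exponents.

Let $t_1,\dots,t_5$ now denote the displacements of $r_1,r_2,s_1,s_2,u$ from a corner. Then $y=\eta+\sum c_\mu t_\mu+\dots$, where $c_1,\dots,c_4>0$ and $c_5\ne0$. In $Re^{-xy}\Omega$, expand everything except $e^{-x\sum c_\mu t_\mu}$ in powers of the $t_\mu$. Only half-integer powers occur. Integrate termwise by the rule

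$$\int t^\alpha e^{-xct}\,dt=\alpha!\,(xc)^{-\alpha-1}.$$

The resulting series $\Phi_\eta(R)$ defines a formal solution with exponent $\eta$, and $\Phi_\eta(1)\ne0$. So each pair exponent has multiplicity exactly one.

We shall use the standard endpoint expansion of Fourier integrals [13] in the following form. Let $x=1+i\xi$ with $\xi\to+\infty$, and insert a smooth cutoff near the corner. The finite part of the integral over any orthant is asymptotic to a nonzero constant times $\Phi_\eta(R)$. The same holds if the paths of $t_1,\dots,t_4$ pass above the origin, because the two half-lines then contribute equally. If one of these paths passes below the origin, its two halves cancel to all orders. These expansions are locally uniform in $a$ and $b$.

We must check that $\Phi_\eta(R_S)\ne0$, since the leading terms cancel. The coefficients of $\overline R=\Phi_\eta(R)/\Phi_\eta(1)$ are rational in the spectra. By relabelling, it suffices to take $\eta=a_1b_1+a_2b_2$ and to set all other $\Lambda_i$ and $\Gamma_j$ to zero.

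Put $\theta=(a_2-a_1)(b_2-b_1)$, so that $(c_1,\dots,c_5)=(b_1,b_2,a_1,a_2,\theta)$. To leading order $\overline{1/t_\mu}=-2xc_\mu$ and $\overline{t_5}=1/(2x\theta)$. After the $t_5$ integration, the terms of the weight linear in $t_1,\dots,t_4$ cancel. The correction $-x(t_1t_3+t_2t_4)$ has the same mean whether or not $1/(t_1t_3)$ or $1/(t_2t_4)$ is inserted. Therefore

$$\overline{T_{ii}}=4x^2a_i^2b_i^2\Big(1+\frac1{2x\theta}\Big)+O(1),\qquad \overline{T_{ij}}=-2xa_ib_j\Big(1+\frac{a_ib_j}{\theta}\Big)+O(1)\quad(i\ne j),$$

$$\overline{T_{\{1,2\}\{1,2\}}}=16x^4(a_1a_2b_1b_2)^2+O(x^2).$$

Let $v_+=\Lambda_1\Gamma_1+\Lambda_2\Gamma_2$ and $v_-=\Lambda_1\Gamma_2+\Lambda_2\Gamma_1$. Up to $O(x^{-2})$, the terms $(k,m)=(0,1),(1,0),(1,1),(2,0)$ of Eq. (3) contribute

$$-\frac{v_++v_-}{x},\qquad -2+\frac{v_-}{x},\qquad \frac{2v_+}{x},\qquad 2,$$

respectively, and no other term contributes. Their sum is $v_+/x\neq0$. Consequently:

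**(B)** *If the $a_i$ and $b_j$ are algebraically independent over $\mathbb Q$, then $\Phi_\eta(R_S)\ne0$ for every pair exponent $\eta$.*

### 4.3 Contribution of the Corners to the Density

Let $L$ be a polynomial in $x$ and $\partial_x$ whose coefficients are analytic in $(a,b)$ on an open set, and suppose that $L(x^{-2}S)=0$. We show that $L\Phi_\eta(R_S)=0$ for each pair exponent $\eta=a_ib_j+a_kb_l$. For a smooth function $\chi$ of small support, consider

$$0=\int da\,db\;\chi(a,b)\,e^{x\eta}\,L(x^{-2}S),\qquad x=1+i\xi,\quad \xi\to+\infty. \tag{8}$$

In Eq. (2), flatten all rays onto the positive axis, keeping detours of height $\varepsilon/|x|$ around the short intervals in which the $a_i$ and $b_j$ vary. For small fixed $\varepsilon$ we have $\operatorname{Re}(xy)\ge c|y|$ with $c>0$. These paths therefore represent the analytic continuation of $S$. The integrand of Eq. (8) is bounded by a fixed power of $|x|$ times an integrable function.

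With a smooth cutoff, separate the region where $\{r_1,r_2\}$ is near $\{a_i,a_k\}$ and $\{s_1,s_2\}$ is near $\{b_j,b_l\}$. At any point outside this region, one of the four parameters, say $a_i$, stays away from both corresponding integration variables. The integrand apart from $e^{x\eta}$ is then smooth in $a_i$, and all its $a_i$ derivatives obey bounds with the same power of $|x|$. Since $e^{x\eta}$ oscillates in $a_i$, integration by parts makes this contribution $O(\xi^{-\infty})$.

Inside the region, Sec. 4.2 applies. Only the paths passing above all four branch points contribute, and they contribute through the two corners $u=0$ and $u=1$. One of these has exponent $\eta$. The other leaves a factor $e^{\pm x(a_k-a_i)(b_l-b_j)}$, which the integration against $\chi$ makes negligible.

Thus the right-hand side of Eq. (8) is asymptotic to a nonzero constant times $\int\chi\,e^{x\eta}L\Phi_\eta(R_S)\,da\,db$. As $\chi$ is arbitrary, $L\Phi_\eta(R_S)=0$.

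To pass to fixed spectra, consider the functions $x^\mu\partial_x^\nu(x^{-2}S)$ with $\mu,\nu\le m$. Their Taylor coefficients at $x=1$ are analytic in $(a,b)$. Outside a null set, the rank of this family is locally constant for every $m$. At such a point, each annihilating operator extends to an analytic family of annihilating operators.

Call $(a,b)$ *generic* if it lies outside this null set and has algebraically independent entries. Almost all $(a,b)$ are generic, and we have proved:

**(C)** *For generic $(a,b)$, every differential operator over $\mathbb C(x)$ that annihilates $x^{-2}S$ also annihilates the nonzero series $\Phi_\eta(R_S)$, for each pair exponent $\eta$.*

### 4.4 Galois Group

Fix generic $(a,b)$. Let $V$ be the solution space of $\mathcal H$ as a system in $x$. Let $H$ be its differential Galois group over $\mathbb C(x)$, with Lie algebra $\mathfrak h$.

We use two facts from Ref. [14, Chs. 7, 8]. First, for small $\varepsilon>0$, Borel summation gives a decomposition $V=\bigoplus_\eta V_\eta$. The solutions in $V_\eta$ have the formal solutions with exponent $\eta$ as asymptotic expansions on $|\arg x-\varepsilon|\le\pi/2$. Second, $H$ contains the *exponential torus*. Its elements multiply each $V_\eta$ by $\psi(\eta)$, where $\psi$ is any character of the additive group generated by the exponents.

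For each integration variable we choose two thin contours, surrounding the following intervals. This is where $p,n\ge6$ is needed.

| Variable | $r_1$ | $r_2$ | $s_1$ | $s_2$ | $u$ |
|---|---|---|---|---|---|
| First contour | $[a_2,a_3]$ | $[a_4,a_5]$ | $[b_2,b_3]$ | $[b_4,b_5]$ | $[1,\infty)$ |
| Second contour | $[a_1,a_2]$ | $[a_5,a_6]$ | $[b_1,b_2]$ | $[b_5,b_6]$ | $[0,1]$ |

On all 32 products we have $r_1\ne r_2$ and $s_1\ne s_2$, and the integrand is single-valued. Integration over them gives solutions with respect to $x$, $a$ and $b$, which we call *box solutions*. Let $v$ use all the first contours, let $v'$ differ from $v$ only in the $u$ contour, and let $v''$ use all the second contours.

Collapsing the contours gives finite-part integrals over real boxes on which $y>0$. Box solutions thus grow at most polynomially in $\operatorname{Re}x\ge1$. This excludes components with nonreal exponents, since these would grow exponentially on a ray close to one of the two imaginary half-axes.

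On the line $x=1+i\xi$, only the corners of the box contribute. Indeed, $\partial_uy\neq0$ throughout, and the other four partial derivatives are positive near $u=0$ and $u=1$. By Sec. 4.2, a box solution therefore has nonzero components precisely in the lines $V_\eta$ belonging to its corners.

When $x$ circles the origin, the unbounded $u$ contour acquires $\pm2$ times the bounded one, as for the Bessel functions $K_0$ and $I_0$. The logarithm $N_0\in\mathfrak h$ of the unipotent part of this monodromy thus satisfies $N_0v=\pm2v'$. The solution $v'$ has a component with exponent $\eta'=a_2b_4+a_4b_2$. So $N_0$ has a nonzero entry from $V_\eta$ to $V_{\eta'}$ for some corner of $v$, that is, for some

$$\eta=a_ib_j+a_kb_l,\qquad i,j\in\{2,3\},\quad k,l\in\{4,5\}.$$

The difference $\eta'-\eta$ consists of four distinct monomials. By (A), no other pair of exponents has this difference. The component of $N_0$ of weight $\eta'-\eta$ under the exponential torus therefore has just this one entry. It is an element of $\mathfrak h$ of rank one.

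For a pair exponent $\eta$, let $U_\eta$ be the smallest $\mathfrak h$-stable subspace containing $V_\eta$. Every permutation of the $a_i$ or of the $b_j$ extends to a field automorphism of $\mathbb C$. Such an automorphism carries the system, its formal solutions and its Galois group to themselves. These permutations are transitive on pair exponents, so all $U_\eta$ have the same dimension. Hence no proper stable subspace of $U_\eta$ contains a pair exponent.

Put $U=\sum U_\eta$, and let $U_0$ be the largest stable subspace of $U$ without pair exponents. The image $M_\eta$ of $U_\eta$ in $U/U_0$ is irreducible. By (A), it is the only composition factor of $V$ containing $\eta$, and it occurs once. Our rank-one element acts nontrivially on one $M_\eta$. By symmetry, each $M_\eta$ has such an element.

Finally, a connected group normalizing $\mathfrak h$ cannot permute the finitely many isomorphism classes of composition factors. It therefore preserves $U_\eta$, which is the smallest submodule having $M_\eta$ as a factor. For the same reason it preserves $U_0$. We summarize:

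**(D)** *The space $U/U_0$ is a sum of irreducible $\mathfrak h$-modules $M_\eta$, and on each of them some element of $\mathfrak h$ has rank one. Every endomorphism of $V$ normalizing $\mathfrak h$ preserves $U$, $U_0$ and each $M_\eta$. All box solutions lie in $U\setminus U_0$.*

## 5 Lower Bound

### 5.1 Differential Equations for $d$-fold Integrals

Consider an integral (1). After subdivision and an algebraic substitution, we may assume that $\Sigma$ is open, connected and bounded, and that $f$ and $g$ are analytic on it. Choose a nonzero polynomial $h\ge0$ vanishing on $\partial\Sigma$ such that

$$\mathcal O=\mathbb C[x,\zeta,1/h,f,g]$$

is finite and étale over $\mathbb C[x,\zeta,1/h]$. Every $\phi\in\mathcal O$ is then bounded by a constant times a power of $1/h$. The associated Gauss–Manin system is

$$\mathcal G=\mathbb C(x)\otimes_{\mathbb C[x]}\Big(\mathcal Oe^f\Big/\sum_j\partial_{\zeta_j}(\mathcal Oe^f)\Big). \tag{9}$$

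We use two results of Bernstein [11]. The system $\mathcal G$ has finite dimension. Moreover, for each $\phi$ there are a nonzero polynomial $q$ and a polynomial differential operator $P(\lambda)$ with

$$q(\lambda)\,h^\lambda\phi\, e^f=P(\lambda)\,h^{\lambda+1}\phi\, e^f .$$

For large $\operatorname{Re}\lambda$, the function $1_\Sigma h^\lambda\phi e^f$ can be differentiated without boundary terms. The functional equation continues it meromorphically in $\lambda$ as a distribution. Applying the equation to finitely many module generators of $\mathcal O$ bounds the pole order at $\lambda=0$ by a number $m$ independent of $\phi$.

Taking the constant Laurent coefficient thus maps $\mathcal O[\lambda]h^\lambda e^f/(\lambda^{m+1})$ to compactly supported distributions, compatibly with differentiation. By dominated convergence it sends $h^\lambda ge^f$ to $1_\Sigma ge^f$. The source of this map is an iterated extension of copies of $\mathcal Oe^f$, and integration over $\zeta$ kills all $\zeta$ derivatives. So $F$ satisfies a linear differential equation whose composition factors occur in $\mathcal G$. Variation of constants gives:

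**(E)** *On a subinterval, a $d$-fold integral is obtained from solutions of a system (9) by arithmetic operations and indefinite integrations.*

### 5.2 Powers of the Logarithm

Consider a system of type (9) over any smooth algebraic curve. It comes from a smooth affine family of relative dimension $d$ with a regular function $f$. Let $t$ be a local parameter at a point of the completed curve. We bound the powers of $\log t$ in the formal solutions there.

Ramifying $t$ and subtracting a polynomial in $1/t$ from $f$ do not change $d$. It therefore suffices to treat formal solutions without an exponential factor.

We use nearby cycles of holonomic modules, as Teyssier did to bound slopes [15]. They are the graded pieces of the Kashiwara–Malgrange filtration and carry a nilpotent operator. Together with this operator, they commute with proper direct images. On a curve they give the regular part of the formal decomposition, and the operator is proportional to the logarithm of its unipotent monodromy [16]. It thus suffices to bound the nilpotency order on a compactification of the total space.

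By resolution of singularities, we choose a compactification whose boundary has normal crossings and contains $t=0$, and on which $f$ is a morphism to $\mathbb P^1$. In local coordinates $\zeta_0,\dots,\zeta_d$, the function $t$ is a unit times a monomial $\zeta^\mu$. The function $f$ is either a unit times $\zeta^{-\nu}$ or holomorphic, in which case we put $\nu=0$.

Let $\mathcal D$ denote the local differential operators, let $s$ be an indeterminate, and put $m_\gamma=\zeta^\gamma t^se^f$. If $\nu_j>0$, applying $\zeta_j\partial_j$ shows that $m_{\gamma-\nu}$ lies in $\mathcal D[s]m_\gamma$, and hence so does $\zeta_j^{-1}m_\gamma$. If $\nu_j=0$, we apply $\partial_j$ instead. In both cases

$$(\mu_js+\gamma_j)\,\zeta_j^{-1}m_\gamma\in\mathcal D[s]\,m_\gamma. \tag{10}$$

Take $m=m_\gamma$ with $\gamma_j=-1$ for the boundary components and $\gamma_j=0$ otherwise. By Eq. (10), the elements $t^{-k}m$ generate the whole module over $\mathcal D[s]$. Each graded piece of the Kashiwara–Malgrange filtration is therefore a subquotient of

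$$\mathcal D[s]\,t^{-k}m\,\big/\,\mathcal D[s]\,t^km$$

for large $k$. Iterating Eq. (10), we see that this quotient is annihilated by a product of at most $d+1$ polynomials in $s$, one for each $j$ with $\mu_j>0$. Each of them has simple roots. The nilpotent part of $s$ thus has vanishing $(d+1)$st power. We conclude:

**(F)** *The formal solutions of a system of type (9) over a curve contain no power of $\log t$ above the $d$th.*

### 5.3 Exclusion of Fourfold Integrals

Let $(a,b)$ be generic and suppose that $S\in\mathcal F_4$. Let $\mathcal G$ be the direct sum of the systems (9) for the integrals in the formula, and let $V_{\mathcal G}$ be its solution space. We work with germs at a point $x_0$ where all equations involved are regular. Let $\tilde H$ be the Galois group of $\mathcal G\oplus\mathcal H$ over $\mathbb C(x)$, with Lie algebra $\tilde{\mathfrak h}$. Let $\mathfrak k\subset\tilde{\mathfrak h}$ be the ideal acting trivially on $V_{\mathcal G}$.

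*Step 1: the action of $\mathfrak k$.* Call an algebraic group, or its Lie algebra, *small* if all simple factors of the Lie algebra modulo its radical are $\mathfrak{sl}_2$. Smallness passes to subgroups, quotients and extensions.

By Secs. 3 and 5.1, $S$ satisfies a linear differential equation. Consider the Picard–Vessiot field of $\mathcal G$, $\mathcal H$ and the minimal equation of $S$. Let $K$ be its Galois group over the field of $\mathcal G$, and let $K_*$ be the smallest closed normal subgroup of $K$ with small quotient. Then $K_*$ is normal in the full Galois group and has no nontrivial small quotient.

By (E) and the definition of $\mathcal F_4$, the function $S$ lies in a tower of Picard–Vessiot extensions of the field of $\mathcal G$. The group of each step is finite or contained in $GL_2$. The Galois correspondence [14, Ch. 1] turns this tower into a descending chain of subgroups of $K$. Each is normal in the preceding one with small quotient, and the last one fixes $S$.

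All these subgroups contain $K_*$. So $K_*$ fixes $S$ and, being normal, all its conjugates. By (C), it acts trivially on a subquotient of $V$ containing any given pair exponent $\eta$, and hence on $M_\eta$. Thus the image of $\mathfrak k$ in each $\mathfrak{gl}(M_\eta)$ is small.

*Step 2: varying the parameters.* The finitely many coefficients defining $\mathcal G$ generate, together with $a$ and $b$, the function field of a variety $Y$ over $\overline{\mathbb Q}$. Their actual values form a point $\beta\in Y(\mathbb C)$ lying on no proper subvariety defined over $\overline{\mathbb Q}$. Being Gauss–Manin systems, $\mathcal G$ and $\mathcal H$ extend to flat connections on a Zariski neighbourhood of $(x_0,\beta)$ in $\mathbb C\times Y$. Let $G$ be the Galois group of their sum with respect to all variables [14, App. D].

We claim that $G$ normalizes $\tilde{\mathfrak h}$. In the Picard–Vessiot field belonging to $G$, let $\mathbb E$ be the subfield of elements independent of $x$. The field $\mathbb E(x)$ is $G$-stable, so the subgroup $H'$ fixing it is normal. A faithful representation of $G/H'$ corresponds to a connection whose solutions are rational in $x$. They remain rational on the fibre over $\beta$, and hence $\tilde H\subset H'$.

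The dimension of $H'$ is the transcendence degree of the Picard–Vessiot field over $\mathbb E(x)$. This is the dimension of the Galois group of the equation in $x$ with constant field $\mathbb E$. That dimension is unchanged by extension of constants, and both $\mathbb E$ and $\mathbb C$ extend $\overline{\mathbb Q}(Y)$. Therefore $\dim H'=\dim\tilde H$, which proves the claim.

*Step 3: five logarithms.* Consider the line

$$x(t)=tx_0,\qquad a_1(t)=a_2+t(a_1-a_2),\qquad a_6(t)=a_5+t(a_6-a_5),$$

with the same formulae for $b_1(t)$ and $b_6(t)$, and all other parameters fixed. The map from $Y$ to the space of spectra is smooth at $\beta$, so the line lifts to an algebraic curve through $(x_0,\beta)$. Follow this curve from $t=1$ to a point above $t=0$, along the real segment with small detours around exceptional points.

The derivation $2\pi i\,\partial/\partial\log t$ of the formal solutions at that point defines a nilpotent element $N$ of the Lie algebra of $G$. By Step 2, $N$ normalizes $\tilde{\mathfrak h}$. The quotient (9) commutes with restriction to the curve, so (F) gives $N^5=0$ on $V_{\mathcal G}$. Consequently

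$$(\operatorname{ad}N)^9\,\tilde{\mathfrak h}\subset\mathfrak k. \tag{11}$$

The box solutions grow at most like a power of $1/|t|$. Indeed, their contours can be kept at a distance of order $|t|$ from the branch points, and the $u$ integral costs only a power of $1/|x|$.

When $t$ circles zero, $a_1$ circles $a_2$ and $a_6$ circles $a_5$. The same happens for $b$, and $x$ circles the origin. Each first contour in the table then acquires $\pm2$ times the corresponding second contour, while the second contours are unchanged.

The box solutions are therefore polynomials in $\log t$ with meromorphic coefficients, and $N$ acts on them as the logarithm of the monodromy. On the 32 cycles this logarithm is a sum of five commuting operators of square zero, one for each variable. Hence

$$N^5v=\pm\,5!\,2^5\,v''.$$

By (D), there is an $M=M_\eta$ on which $N^5\ne0$. Let $q\ge5$ be the largest integer with $N^q\ne0$ on $M$.

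*Step 4: the contradiction.* The image $\bar{\mathfrak h}$ of $\tilde{\mathfrak h}$ in $\mathfrak{gl}(M)$ is irreducible. It is thus a sum of simple ideals and possibly the scalars. The nilpotent derivation $\operatorname{ad}N$ kills the scalars and preserves each simple ideal. Its cube vanishes on an ideal $\mathfrak{sl}_2$. By Step 1, any other simple ideal meets the image of $\mathfrak k$ trivially. Equation (11) therefore gives

$$(\operatorname{ad}N)^9\,\bar{\mathfrak h}=0. \tag{12}$$

By (D), $\bar{\mathfrak h}$ contains an element $\Xi$ of rank one. Since $M$ and its dual are irreducible, the conditions $N^qg\,\Xi\ne0$ and $\Xi\,g^{-1}N^q\ne0$ each hold on a nonempty Zariski open subset of the identity component of $H$. Choose $g$ satisfying both and put $\Xi'=g\,\Xi\,g^{-1}$. As $\Xi'$ has rank one, $N^q\,\Xi'N^q\ne0$, and so

$$(\operatorname{ad}N)^{2q}\,\Xi'=(-1)^q\binom{2q}{q}N^q\,\Xi'N^q\ne0 .$$

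Since $2q\ge10$, this contradicts Eq. (12). Hence $S\notin\mathcal F_4$, and the theorem is proved. ∎

### 5.4 Comparison with Previous Results

The amplitude (3) is affine in $u$, so the $u$ integral in Eq. (2) produces the Bessel functions $I_0$ and $I_1$. What remains is a fourfold integral with the same structure as Waltner, Wirtz and Guhr's formula [3]. The count of five is theirs, and the new statement is that it cannot be lowered.

In particular, for $p,n\ge6$ and generic spectra, the density is not a threefold integral that takes the form (1) once one Bessel function is written as an integral. Nor is it a finite determinant or Pfaffian of integrals (1) of dimension at most four.

This contrasts with the elementary formulae for complex data [2,3] and with the twofold integral for real data correlated on one side [4]. It also shows that the further reduction described in Ref. [3] for twofold degenerate spectra has no counterpart in $\mathcal F_4$ for generic ones. Some exceptional set is unavoidable, because the classical density for $C$ and $D$ equal to the identity requires only elementary functions and their primitives.

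## 6 Conclusions

For $p,n\ge6$ and almost all empirical spectra, the eigenvalue density of the real doubly correlated Wishart model requires exactly five integrations in the sense of Sec. 2. The lower bound applies to each such pair of spectra individually. It excludes factorizations as well as direct reductions of the integral. It concerns finite exact formulae and places no restriction on infinite series or numerical approximations.

We have not determined the exact count for $\min(p,n)\le5$, where the contours of Sec. 4.4 are not available. Nor have we described the exceptional null set. It would be interesting to know whether this set contains any nondegenerate spectra.
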